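# Oracle normality below the selection threshold in ultra high-dimensional semiparametric longitudinal data analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Longitudinal studies may record far more covariates than subjects, and many relevant effects are small. For generalized partially linear single-index models with $n$ subjects and $p+q$ covariates, the oracle property is known when all nonzero coefficients are much larger than $\sqrt{\log(p+q)/n}$. We show that, for a contrast chosen in advance, the oracle normal limit is attainable without false selections once these coefficients exceed a constant multiple of $\sqrt{\log(s\Lambda)/n}$. Here $s$ is a known bound on the sparsity, $\Lambda$ bounds the largest eigenvalues of the second moment matrices of the covariates, and $s\Lambda\to\infty$. For bounded $\Lambda$ this level does not involve the number of covariates. We assume bounded covariates, sub-exponential errors, smoothness, eigenvalue and identification conditions, and growth conditions that permit exponentially many covariates. A lower bound for Gaussian responses shows that the new level is optimal in order. The estimator combines an initial fit, found by exhaustive search, with generalized estimating equations on a model selected for the contrast.

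**KEYWORDS** generalized estimating equations, minimax lower bound, minimum signal condition, oracle property, single-index model, weak signals

## 1 | INTRODUCTION

High-dimensional longitudinal data are often collected to measure a few particular effects. Consider the yeast cell cycle study analyzed by Green *et al.* (2021), which relates repeated measurements of gene expression to 96 transcription factors. An investigator interested in the factor MBP1 must adjust for the relevant factors correlated with it, even the weak ones. A weak factor that is nearly uncorrelated with all of these hardly matters. This suggests that estimating one effect as well as an oracle may be easier than finding every relevant covariate.

A flexible model for such data is

$$E(Y_i\mid X_i,Z_i)=g^{-1}\{h_0(X_i\delta_0)+Z_i\beta_0\},\qquad i=1,\dots,n,\tag{1}$$

where $g$ is a known link, $h_0$ is unknown, and $\delta_0\in\mathbb R^p$ and $\beta_0\in\mathbb R^q$ are sparse. Let $b$ be the smallest magnitude of a nonzero coefficient. Theorem 3 of Green *et al.* (2021) shows that SCAD-penalized generalized estimating equations (GEE) have an approximate root with no false selections and with the oracle normal limit, provided that

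$$b\gg\sqrt{\log(p+q)/n}.\tag{2}$$

With $\exp(n^{1/2})$ covariates, this excludes coefficients of order $n^{-1/4}$ or smaller, although their oracle standard errors have order $n^{-1/2}$.

Our main contribution is to replace (2) by

$$b\ge C\sqrt{\log(s\Lambda)/n},\qquad s\Lambda\to\infty,\tag{3}$$

where $s$ bounds the number of nonzero coefficients and $\Lambda$ bounds the largest eigenvalues of the second moment matrices of the covariates. The result holds under the assumptions of Section 2 and the growth conditions of Section 3. Since $\Lambda=O(p+q)$, the level in (3) is never of larger order than the one in (2). If $s$ and $\Lambda$ are bounded, the signal condition becomes $\sqrt n\,b\to\infty$.

Exact recovery of the support is impossible below the order in (2) (Wainwright, 2009), so our estimator does not attempt it. Given a contrast, it admits a covariate on modest evidence only when omitting that covariate would bias the contrast or a covariate already admitted. Few covariates can do so, and the multiplicity cost is $\log(s\Lambda)$. For Gaussian responses we prove that the order in (3) is necessary. We also prove that an estimator which makes no false selections must depend on the contrast in order to go below the order in (2).

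The literature on the oracle property begins with Fan and Li (2001), and was extended to correlated data by Wang *et al.* (2012) and Lian *et al.* (2014). Recent work treats partially linear single-index models (Cui *et al.*, 2024), general estimating equations (Gauss and Nagler, 2024) and learned covariances (Zhou and Zhang, 2026). These results obtain the oracle limit through consistent selection. Debiasing and double selection need no signal condition (Belloni *et al.*, 2014; Javanmard and Montanari, 2014; Zhang and Zhang, 2014). However, they adjust for irrelevant covariates too, and generally have a larger variance than the oracle. We know of no earlier result that identifies the level (3), even for linear regression.

Several ingredients come from elsewhere. Choosing a model for a given target is the idea of Claeskens and Hjort (2003). Thresholds that depend on the loadings of a linear functional appear in Xie and Huang (2025), for the sequence model. Screening along a thresholded Gram matrix is used by Jin *et al.* (2014). We also use balancing weights (Javanmard and Montanari, 2014; Hirshberg and Wager, 2018), cross-fitting (Chernozhukov *et al.*, 2018) and complexity regularization (Barron, 1991). The lower bounds use moment matching as in Cai and Low (2011) and mixtures as in Ingster *et al.* (2010).

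## 2 | MODEL

### 2.1 | Longitudinal single-index model and assumptions

The subjects $(Y_i,X_i,Z_i)$ are independent and identically distributed, with a law that may change with $n$. Each has a fixed number $m$ of observations, so $X_i$ is $m\times p$ and $Z_i$ is $m\times q$, with rows $X_{ij}^\top$ and $Z_{ij}^\top$. Scalar functions act on vectors entrywise. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf e_l$ for a coordinate vector.

For identifiability, $\|\delta\|=1$ and $\delta_1>0$. The free parameter is $\xi=(\delta_2,\dots,\delta_p,\beta^\top)^\top\in\mathbb R^N$, where $N=p+q-1$. Let $J(\delta)=\partial\delta/\partial(\delta_2,\dots,\delta_p)$. Let $S$ be the support of $\xi_0$ and $b=\min_{l\in S}|\xi_{0l}|$.

Write $\mu=g^{-1}$, $\eta_i(\xi,h)=h(X_i\delta)+Z_i\beta$, $\eta_{0i}=\eta_i(\xi_0,h_0)$ and $\epsilon_i=Y_i-\mu(\eta_{0i})$. For a working correlation matrix $R$, which may be misspecified, put

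$$U_i=X_i\delta_0,\quad A_i=\operatorname{diag}\dot\mu(\eta_{0i}),\quad W_i=A_i^{1/2}R^{-1}A_i^{1/2},\quad V_i=\big[\operatorname{diag}\{\dot h_0(U_i)\}X_iJ(\delta_0),\ Z_i\big].$$

For the $l$th column $V_{il}$, let $f_l$ minimize $E\{V_{il}-f(U_i)\}^\top W_i\{V_{il}-f(U_i)\}$ over square integrable $f$. Define

$$\tilde V_{il}=V_{il}-f_l(U_i),\quad D=E(\tilde V_i^\top W_i\tilde V_i),\quad \psi_i=\tilde V_{iS}^\top W_iA_i^{-1}\epsilon_i,\quad \Omega=E(\psi_i\psi_i^\top).$$

The oracle variance of a contrast $a\in\mathbb R^N$ is the sandwich variance of profiled GEE in the true submodel,

$$\sigma_a^2=a_S^\top D_{SS}^{-1}\Omega D_{SS}^{-1}a_S .$$

Fix $B\ge2$ and $d\ge2$. Let $\mathcal H$ be the Hölder ball of order $d$ and radius $B$ on $[-B,B]$. Set

$$L=\log\max(N,n),\qquad \nu=\sqrt{L/n},\qquad \kappa=n^{-d/(4d-2)},\qquad \rho=\kappa^{1-1/d},$$

so that $\kappa\rho=n^{-1/2}$. Throughout, $M\ge2$ is a constant that is sufficiently large in terms of $B,m,d$ and $g$. The set of weak coefficients and their total size are

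$$S_w=\{l\in S:|\xi_{0l}|\le M^2\nu\},\qquad \omega=\sum_{l\in S_w}|\xi_{0l}|.$$

Let $\xi_*$ be $\xi_0$ with its weak coefficients set to zero.

**(A1)** The entries of $X_i$ and $Z_i$ are bounded by $B$, and $E\{\exp(\|\epsilon_i\|/B)\mid X_i,Z_i\}\le2$. On $[-2B,2B]$, $\mu$ is twice continuously differentiable with $\dot\mu>0$. The matrix $R$ is nonrandom, with eigenvalues in $[1/B,B]$.

**(A2)** We have $1\le|S|\le s$ with $s$ known. Both $\xi_0$ and $\xi_*$ belong to a known set $\Xi$, on which $\|\xi\|\le B$, $\delta_1\ge1/B$, and $|X_{ij}^\top\delta|,|Z_{ij}^\top\beta|\le B$ almost surely.

**(A3)** We have $h_0\in\mathcal H$. There is an interval $I$ such that each $U_{ij}$ has a density lying in $[1/B,B]$ on $I$ and vanishing elsewhere. For $l\in S$, $f_l$ is bounded by $B$ and is $B$-Lipschitz.

**(A4)** The smallest eigenvalue of $D$ is at least $1/B$.

**(A5)** If $h\in\mathcal H$, $\xi\in\Xi$ and $\|\xi\|_0\le s$, then $E\|\eta_i(\xi,h)-\eta_{0i}\|^2\ge\|\xi-\xi_0\|^2/B$.

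Finally, $\Lambda\in[1,mB^2(p+q)]$ is an upper bound for the largest eigenvalues of $E(X_i^\top X_i)$ and $E(Z_i^\top Z_i)$. Such a bound always exists, so this is no restriction. Centering the covariates can make it much smaller.

We do not claim that these assumptions follow from those of Green *et al.* (2021). Their theorem asserts that a good root exists. We construct an estimator without knowing $S$, and use the global conditions (A4) and (A5) for this purpose. No sparsity of $D^{-1}$ is needed.

### 2.2 | Estimating equations and large sample properties of the oracle estimator

Take $n$ even and split the subjects into a training half and a working half. Every final estimator below is the average of the two versions obtained by exchanging the halves.

Let $\mathcal H_n\subset\mathcal H$ be a minimal $n^{-d/(2d+1)}$-net in the supremum norm. For each support of size at most $s$, take a minimal $n^{-1}$-net within the points of $\Xi$ having exactly that support. Let $\Xi_n$ be the union of these nets. The initial estimator $(\bar\xi,\bar h)$ minimizes

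$$\frac2n\sum_{i\ \mathrm{training}}\|Y_i-\mu\{\eta_i(\xi,h)\}\|^2+M^2\nu^2\|\xi\|_0\tag{4}$$

over $\Xi_n\times\mathcal H_n$.

**Theorem 1. (Convergence rate)** *Under (A1)–(A5), $\|\bar\xi-\xi_0\|_1+\|\bar h-h_0\|_{L_2(I)}=O_p(\alpha_n)$, where*

$$\alpha_n=\sqrt s\,\big\{n^{-d/(2d+1)}+\sqrt{s\log n/n}+\omega\big\}.$$

A bar on $U_i,\eta_i,A_i,W_i$ or $V_i$ denotes evaluation at $(\bar\xi,\bar h)$. Let $\mathbb P$ denote the average over the working half. Put

$$\langle v,w\rangle_n=\mathbb P(v^\top\bar Ww),\qquad \|v\|_n^2=\langle v,v\rangle_n,\qquad y_i=\bar A_i^{-1}\{Y_i-\mu(\bar\eta_i)\}.$$

Let $H$ be the Hilbert space with norm $\|\phi\|_H^2=\phi(0)^2+\int_{-B}^B\dot\phi^2$. We profile out the unknown function with linear smoothing splines:

$$\hat f_l=\arg\min_{\phi\in H}\big\{\|\bar V_l-\phi(\bar U)\|_n^2+\kappa^2\|\phi\|_H^2\big\},\qquad \hat V_l=\bar V_l-\hat f_l(\bar U),\qquad \hat D_{kl}=\langle\hat V_k,\bar V_l\rangle_n .$$

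The linearized GEE on a model $T\subset\{1,\dots,N\}$ are

$$\langle\hat V_k,\ y-\bar V(\xi-\bar\xi)\rangle_n=0\quad(k\in T),\qquad \xi_l=0\quad(l\notin T).\tag{5}$$

The solution is set to zero if $\hat D_{TT}$ is singular. The oracle estimator $\hat\xi^o$ uses $T=S$.

**Theorem 2. (Asymptotic normality)** *Assume (A1)–(A5) and $\alpha_n=o(\kappa)$. Then $\|\hat\xi^o-\xi_0\|=O_p(\sqrt{s/n})$. For any sequence of nonrandom unit vectors $a$,*

$$\sqrt n\,a^\top(\hat\xi^o-\xi_0)=n^{-1/2}\sum_{i=1}^na_S^\top D_{SS}^{-1}\psi_i+o_p(1).$$

*If $\liminf\sigma_a>0$, then $\sqrt n\,a^\top(\hat\xi^o-\xi_0)/\sigma_a\to N(0,1)$ in distribution.*

## 3 | TARGETED ESTIMATING EQUATIONS FOR ULTRA HIGH-DIMENSIONAL DATA WITH WEAK SIGNALS

We now choose $T$ from the data. For each $l$, let $\hat w_l$ minimize the convex criterion

$$Q_l(w)=\|w\|_n+\nu\max_i\|w_i\|+\frac{\max_k|\langle w,\bar V_k\rangle_n-1(k=l)|}{\rho}+\frac{\sup_{\|\phi\|_H\le1}|\langle w,\phi(\bar U)\rangle_n|}{\nu+\kappa}\tag{6}$$

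over weights $w_i\in\mathbb R^m$ on the working half. The responses of that half are not used here. The screening statistic is

$$\tilde\xi_l=\bar\xi_l+\langle\hat w_l,y\rangle_n .$$

Given tuning parameters $\lambda$ and $\tau$, say that a vector $v\in\mathbb R^N$ *flags* $l$ if

$$|\tilde\xi_l|>\lambda\quad\text{and}\quad\sqrt n\,|v_l\tilde\xi_l|>\tau.$$

Let $\hat D^\rho_{kl}=\hat D_{kl}1(|\hat D_{kl}|>\rho)$. For a unit contrast $a$, define $T(a)$ as the smallest set that contains

- every $l$ with $|\tilde\xi_l|>M\nu$;
- every $l$ flagged by $a$;
- every $l$ flagged by row $k$ of $\hat D^\rho$, for some $k\in T(a)$.

The targeted estimator $\check\xi(a)$ solves (5) with $T=T(a)$.

**Theorem 3.** *Assume (A1)–(A5). Suppose that $1/n\le\tau=o(s^{-2})$, that*

$$M\sqrt{\log(\Lambda/\tau)/n}\ \le\ \lambda\ \le\ b/2,\tag{7}$$

*and that*

$$\alpha_n=o(\kappa),\qquad L\log^3n=o(n^{d/(2d-1)}),\qquad \nu\,\alpha_n^{1-1/d}=o(\lambda).\tag{8}$$

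*For any sequence of nonrandom unit vectors $a\in\mathbb R^N$, the estimator $\check\xi=\check\xi(a)$ has the following properties.*

*(i) With probability tending to one, $S\setminus S_w\subset T(a)\subset S$ in both halves. In particular, $P(\check\xi_{S^c}=0)\to1$.*

*(ii) $\|\check\xi-\xi_0\|=O_p(\sqrt{s/n}+\|\xi_{0,S_w}\|)$.*

*(iii) $\sqrt n\,a^\top(\check\xi-\hat\xi^o)=o_p(1)$. If $\liminf\sigma_a>0$, then*

$$\sqrt n\,a^\top(\check\xi-\xi_0)/\sigma_a\xrightarrow{d}N(0,1).$$

*(iv) Suppose also that $s\omega=o(\kappa)$, and let $\xi^\dagger_j$ be the $j$th entry of $\check\xi(\mathbf e_j)$. Then $\sqrt n\,\|\xi^\dagger_S-\hat\xi^o_S\|=o_p(1)$ and $\max_{l\notin S}P(\xi_l^\dagger\ne0)\to0$.*

Part (iv) gives one estimator with the oracle limit for all contrasts of the relevant coefficients. Its false selections are controlled only one coordinate at a time.

The conditions (8) involve the weak coefficients through $\omega$. The next statement avoids this.

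**Corollary 1.** *Assume (A1)–(A5), $s\Lambda\to\infty$ and $s^3L=o(n^{(d-1)/(2d-1)})$. Take $\tau=\max\{n^{-1},(s^3\Lambda)^{-1}\}$ and $\lambda=2M\sqrt{\log(s\Lambda)/n}$. Then Theorem 3(i)–(iii) hold whenever*

$$b\ge4M\sqrt{\log(s\Lambda)/n}.$$

*Remark.* Suppose that $N\ge n$ and (2) holds. Then $S_w$ is eventually empty, and we may take $\tau=1/n$ and $\lambda=2M\nu$. The last condition in (8) follows from the first. With probability tending to one, $T(a)=S$ and $\check\xi=\hat\xi^o$. For $d>3$, (8) then permits $s=n^{1/5}$ and $L=n^{1/2}$, whereas the conditions of Green *et al.* (2021) force $|S|=o(n^{1/5})$.

For the converse, take the identity link, $R=I_m$ and $\Xi=\{\xi:\|\xi\|_1\le1,\ \delta_1\ge1/2\}$, and let $B$ be sufficiently large in terms of $m$ and $d$. Let $\mathcal P(b_n)$ consist of the laws that satisfy (A1)–(A5) with given $s$ and $\Lambda$, have $b\ge b_n$ and $\beta_{01}\ge1/4$, and have $N(0,I_m)$ errors independent of the covariates. Let $\sigma_P^2$ be the oracle variance of $\beta_{01}$ under $P$.

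**Theorem 4. (Lower bounds)** *Suppose that $2\le s\le q$, $3m\le\Lambda\le q$, $s\Lambda\to\infty$ and $s^3L=o(\sqrt n)$. There is $c>0$, depending only on $m$, for which the following hold.*

*(i) If $b_n\le c\sqrt{\log(s\Lambda)/n}$, then every sequence of estimators $\hat\beta_1$ satisfies*

$$\liminf_{n\to\infty}\sup_{P\in\mathcal P(b_n)}P\big(\sqrt n\,|\hat\beta_1-\beta_{01}|>3\sigma_P\big)\ge1/4 .$$

*(ii) If $b_n\le c\sqrt{\log q/n}$, then no single estimator $\hat\xi$ satisfies both $P(\hat\xi_{S^c}=0)\to1$ and $\sqrt n(\hat\xi_j-\xi_{0j})/\sigma_{\mathbf e_j}\xrightarrow{d}N(0,1)$ along all sequences $P\in\mathcal P(b_n)$ and $j\in S$.*

Under the oracle limit, the probability in (i) would tend to $0.0027$. Corollary 1 and Theorem 4(i) therefore show that, in their common range, $\sqrt{\log(s\Lambda)/n}$ is the exact order of the signal needed for uniform oracle normality.

## 4 | ALGORITHM

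### 4.1 | Computation

The estimator is computed in four steps.

1. Compute $(\bar\xi,\bar h)$ on the training half.
2. Compute the statistics $\tilde\xi_l$ on the working half.
3. Grow $T(a)$ by breadth-first search. Only the rows of $\hat D$ indexed by admitted covariates are needed.
4. Solve the linear system (5), exchange the halves, and average.

Steps 2–4 involve only convex programs and linear algebra. The minimization (4) is an exhaustive search, and we do not claim a polynomial running time for it. The proofs of Theorems 2 and 3 use the initial estimator only through its membership in $\Xi\times\mathcal H$ and the rate in Theorem 1. Any estimator from the training half with these properties can replace it.

### 4.2 | Tuning parameter selection

The parameter $\lambda$ plays the role of the usual penalty level. The parameter $\tau$ is the bias tolerated from one omitted covariate, on the scale $n^{-1/2}$. If $\Lambda\le n$, the choices $\tau=1/n$ and $\lambda=M\sqrt{2\log n/n}$ satisfy the left inequality in (7) whatever the values of $s,p$ and $q$. If $s$ and $\Lambda$ are bounded and $\sqrt n\,b\to\infty$, then (7) holds with $\lambda=b/2$ and $\tau$ tending to zero slowly enough. We do not study data-driven choices.

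## 5 | EXAMPLES

Both examples are analytic. They use the identity link, $R=I_m$ and the set $\Xi$ of Theorem 4.

**Example 1.** Let the covariates be independent across visits, and let the errors satisfy (A1) with any within-subject correlation. Let $Z_{ij}$ be bounded, centered and independent of $X_{ij}$, with the eigenvalues of its covariance matrix bounded below. Let $h_0\in\mathcal H$ have derivative bounded below by a positive constant.

For $\xi_0\in\Xi$, put $v=\mathbf e_1+\delta_0$ and

$$X_{ij}=(2vv^\top/\|v\|^2-I_p)X^*_{ij},$$

where $X^*_{ij}$ has independent entries that are uniform on $[-1,1]$. Then $X_{ij}$ has bounded entries and $U_{ij}$ is uniform. Since $J(\delta_0)^\top\delta_0=0$, every $f_l$ vanishes. The matrix $D$ is block diagonal, with index block $(m/3)E\{\dot h_0(U_{ij})^2\}J^\top J$, and $J^\top J\succeq I_{p-1}$.

A unit linear combination of the entries of $X_{ij}^*$ has density at most $2^{-1/2}$ (Ball, 1986). Hence the projection of $X_{ij}$ on any plane containing $\delta_0$ has a bounded density and bounded second moments. If $\theta$ is the angle between $\delta$ and $\delta_0$, it follows that on $\Xi$

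$$E\operatorname{var}(X_{ij}^\top\delta_0\mid X_{ij}^\top\delta)\ge c\sin^2\theta\ge c\|\delta-\delta_0\|^2/4 .$$

Thus (A1)–(A5) hold for large $B$.

Now take $d=3$, bounded $s$ and $\Lambda$, and $L\asymp n^{1/2}$. Let each nonzero coefficient be either a constant or $n^{-1/2}\log\log n$, with at least one of the latter kind. Then $\alpha_n\asymp n^{-3/7}$, and (7) and (8) hold with $\lambda=b/2$ and $\tau=1/\log n$. Condition (2) would require $b\gg n^{-1/4}$.

**Example 2.** Let $k=4^r$. The $r$th Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$ is a Hadamard matrix with all row sums equal to $\sqrt k$. Let $\zeta=(\zeta_2,\dots,\zeta_{k+1})^\top$ be a uniformly chosen row, multiplied by a random sign, and let $\upsilon$ be an independent sign. In Example 1, take the linear covariates at each visit to be

$$Z_1=k^{-1/2}\sum_l\zeta_l+\upsilon/16,\qquad Z_l=\zeta_l\quad(2\le l\le k+1),\tag{9}$$

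with independent signs in the remaining coordinates. The entries are bounded by 2, and the covariance matrix has eigenvalues in $[1/545,3]$.

Suppose that the errors are $N(0,I_m)$, $\beta_{01}\neq0$ and $|S|=o(k)$. The oracle variance of $\beta_{01}$ tends to $256/(257m)$. Adjusting for all covariates gives variance $256/m$, which is 257 times as large.

## 6 | DISCUSSION

Exact selection and oracle normality need different signal strengths. The first depends on the number of covariates. Under our assumptions, the second depends on the sparsity and on the largest eigenvalue of the design. The known failure of uniformity for sparse estimators at signals of order $n^{-1/2}$ (Leeb and Pötscher, 2008) is consistent with these results.

Our results concern the coefficients. We make no new claim about estimating $h_0$, or about roots of the SCAD-penalized equations. The constant in (3) is not determined, and we do not claim that the growth conditions (8) are optimal. Adaptation to unknown $s$ and $d$, and a fast initial estimator under (A5), are left for further work.

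## APPENDIX: TECHNICAL PROOFS

The positive constants $c$ and $C$ depend only on $B,m,d$ and $g$. In particular, they do not depend on $M$. Inequalities are asserted for large $n$.

### A.1 | Proof of Theorem 1

Put $\varepsilon^2=n^{-2d/(2d+1)}+s\log n/n$. For $\theta=(\xi,h)$, write $\mu_\theta=\mu\{\eta(\xi,h)\}$, and let $\mu_0$ be the true mean. Define $\mathcal R(\theta)=E\|\mu_\theta-\mu_0\|^2$.

The excess loss is $\|\mu_\theta-\mu_0\|^2-2\epsilon^\top(\mu_\theta-\mu_0)$. It has mean $\mathcal R(\theta)$, and its $j$th absolute moment is at most $j!\,C^j\mathcal R(\theta)$ for $j\ge2$. By Bernstein's inequality, its training average $\hat{\mathcal R}(\theta)$ satisfies

$$|\hat{\mathcal R}(\theta)-\mathcal R(\theta)|\le\mathcal R(\theta)/2+Cx/n$$

with probability at least $1-2e^{-x}$.

The entropy bound for Hölder balls gives $\log|\mathcal H_n|\le Cn^{1/(2d+1)}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). At most $2^sN^j(Cn)^s$ points of $\Xi_n$ have exactly $j$ nonzero coordinates outside $S$. For these points take $x=Cn\varepsilon^2+2Lj$. A union bound shows that, with probability tending to one,

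$$|\hat{\mathcal R}(\theta)-\mathcal R(\theta)|\le\mathcal R(\theta)/2+C\varepsilon^2+C\nu^2|\operatorname{supp}\xi\setminus S|\quad\text{on }\Xi_n\times\mathcal H_n.$$

Let $S_*=S\setminus S_w$. The map $(\xi,h)\mapsto\eta_i(\xi,h)$ is Lipschitz for the $\ell_1$ and supremum norms. So a net point near $(\xi_*,h_0)$ has support $S_*$ and risk at most $C(\varepsilon^2+\omega^2)$. Compare it with $\bar\theta=(\bar\xi,\bar h)$, whose support is denoted by $\bar T$. This gives

$$\tfrac12\mathcal R(\bar\theta)\le C(\varepsilon^2+\omega^2)+M^2\nu^2|S_*\setminus\bar T|-(M^2-C)\nu^2|\bar T\setminus S|.$$

By (A1) and (A5),

$$\mathcal R(\bar\theta)\ge c\|\bar\xi-\xi_0\|^2\ge cM^4\nu^2|S_*\setminus\bar T|.$$

For large $M$ we conclude that $\mathcal R(\bar\theta)\le C(\varepsilon^2+\omega^2)$. Finally, $\|\bar\xi-\xi_0\|_1\le\sqrt{2s}\,\|\bar\xi-\xi_0\|$, and (A3) gives

$$\|\bar h-h_0\|_{L_2(I)}\le C\{\mathcal R(\bar\theta)^{1/2}+\|\bar\xi-\xi_0\|_1\}.\qquad\square$$

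### A.2 | Linearization and proof of Theorem 2

Choose a deterministic sequence $\alpha$ with $\alpha_n=o(\alpha)$ and $\alpha=o(\kappa)$. For Theorem 3, choose it so that also $\nu\alpha^{1-1/d}=o(\lambda)$. Condition on a training half for which

$$\|\bar\xi-\xi_0\|_1+\|\bar h-h_0\|_{L_2(I)}\le\alpha.$$

This event has probability tending to one, and all bounds below are uniform over it. Let $\mathcal F$ be generated by the training half and the working covariates. Call an event *regular* if it is $\mathcal F$-measurable and has probability tending to one. It suffices to treat one half.

The eigenvalues of $A_i,\bar A_i,W_i$ and $\bar W_i$ lie in $[c,C]$. The entries of $V_i$ and $\bar V_i$ are bounded, $\|\bar U_i-U_i\|\le C\alpha$, and $\|\phi\|_\infty\le C\|\phi\|_H$. Since $s/\sqrt n\le\alpha_n=o(\kappa)$, we have

$$s\rho\to0.\tag{10}$$

Functions on $I$ are extended continuously by constants.

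**Lemma 1.**

*(a) For every $\phi\in H$, $E\|\phi(\bar U_i)-\phi(U_i)\|^2\le C\alpha^2\|\phi\|_H^2$.*

*(b) We have $\|\bar A_i-A_i\|+\|\bar W_i-W_i\|\le C\rho$. Also $\max_l\|\bar V_{il}-V_{il}\|\le C\Gamma_i$, where $\Gamma_i\ge\rho$ and $E\Gamma_i^2\le C\rho^2$.*

*(c) There are $f\in H$ and $\mathcal F$-measurable vectors $r_i$, with $\|f\|_H\le C\alpha^{1-1/d}$ and $\|r\|_n=o_p(n^{-1/2})$, such that*

$$y_i=\bar V_i(\xi_0-\bar\xi)+f(\bar U_i)+r_i+\bar A_i^{-1}\epsilon_i.\tag{11}$$

*Proof.* By the Cauchy–Schwarz inequality,

$$|\phi(\bar U_{ij})-\phi(U_{ij})|^2\le C\alpha\int\dot\phi(t)^2\,1(|t-U_{ij}|\le C\alpha)\,dt.$$

The density of $U_{ij}$ is bounded, so taking expectations proves (a).

Let $f$ be the extension of $(h_0-\bar h)|_I$. Divide $I$ into intervals of length comparable to $w=\alpha^{1/d}$. On each, a Taylor polynomial $P$ satisfies $|f-P|\le Cw^d$ and $|\dot f-\dot P|\le Cw^{d-1}$. Equivalence of norms on polynomials of bounded degree gives $\|\dot P\|_{L_2}\le Cw^{-1}\|P\|_{L_2}$ on that interval. Therefore

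$$\|\dot f\|_{L_2(I)}\le C(\alpha/w+w^{d-1})\le C\alpha^{1-1/d}.$$

The same bound follows for $\|f\|_\infty$ and $\|f\|_H$. Since $\|\bar\eta_i-\eta_{0i}\|\le\|f(U_i)\|+C\alpha$, part (b) holds with $\Gamma_i=\|\dot f(U_i)\|+\rho$.

The derivative of $\bar h$ is Lipschitz, and $\delta_1$ has bounded second derivatives in $\xi$ where $\delta_1\ge1/B$. Hence

$$\eta_{0i}-\bar\eta_i=\bar V_i(\xi_0-\bar\xi)+f(U_i)+O(\alpha^2).$$

Expanding $\mu$ gives (11), with

$$\|r_i\|\le\|f(U_i)-f(\bar U_i)\|+C\|f(U_i)\|^2+C\alpha^2.$$

Part (a) and the bound $E\|f(U_i)\|^4\le C\|f\|_\infty^2\alpha^2$ yield $(E\|r_i\|^2)^{1/2}\le C\alpha^{2-1/d}=o(n^{-1/2})$. $\square$

Write $\hat f_v=\sum_lv_l\hat f_l$ and $f_v=\sum_lv_lf_l$. The normal equations of the smoothing spline are

$$\langle\hat Vv,\phi(\bar U)\rangle_n=\kappa^2\langle\hat f_v,\phi\rangle_H\qquad(\phi\in H).\tag{12}$$

Thus $\hat D$ is symmetric, and

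$$v^\top\hat Dv=\|\hat Vv\|_n^2+\kappa^2\|\hat f_v\|_H^2\le\|\bar Vv\|_n^2.\tag{13}$$

**Lemma 2.** *Uniformly over $v$ supported on $S$ with $v^\top Dv=1$,*

$$\|(\hat V-\tilde V)v\|_n=o_p(1),\qquad\|\tilde Vv\|_n=1+o_p(1),\qquad v^\top\hat Dv=1+o_p(1).$$

*Proof.* By (A3) and (A4), $\|v\|\le C$, $\|f_v\|_H\le C\sqrt s$ and $\|\tilde V_iv\|\le C\sqrt s$. Put $F=\bar Vv-f_v(\bar U)$. Lemma 1(b) and the Lipschitz property of the $f_l$ give

$$\|F_i-\tilde V_iv\|+\|\bar W_iF_i-W_i\tilde V_iv\|\le C\sqrt s\,\Gamma_i.\tag{14}$$

For $l\in S$, the centered functional $\phi\mapsto(\mathbb P-E)\{\tilde V_l^\top W\phi(\bar U)\}$ on $H$ has expected squared norm at most $C/n$. Moreover, $E\{\tilde V_l^\top W\phi(U)\}=0$. With Lemma 1(a) and (14), these facts show that, uniformly in $v$ and $\phi$,

$$|\langle F,\phi(\bar U)\rangle_n|\le O_p(\sqrt s\rho)\|\phi(\bar U)\|_n+\{O_p(\sqrt{s/n})+C\alpha\}\|\phi\|_H .$$

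Take $\phi=\hat f_v-f_v$, so that $\hat Vv=F-\phi(\bar U)$. By (12),

$$\|\phi(\bar U)\|_n^2+\kappa^2\|\phi\|_H^2=\langle F,\phi(\bar U)\rangle_n-\kappa^2\langle f_v,\phi\rangle_H.$$

Since $n^{-1/2}/\kappa=\rho$, it follows that

$$\|\phi(\bar U)\|_n+\kappa\|\phi\|_H=O_p(\sqrt s\rho+\alpha/\kappa+\sqrt s\kappa)=o_p(1).$$

Together with (14), this proves the first claim. It also gives $\kappa\|\hat f_v\|_H=o_p(1)$.

The Frobenius norm of $\mathbb P(\tilde V_S^\top W\tilde V_S)-D_{SS}$ is $O_p(s/\sqrt n)$. Replacing $W$ by $\bar W$ changes the quadratic form by a factor $1+O(\rho)$. This proves the second claim, and (13) gives the third. $\square$

*Proof of Theorem 2.* On a regular event, $\lambda_{\min}(\hat D_{SS})\ge1/(2B)$. For a unit vector $a$, put $\hat v=\hat D_{SS}^{-1}a_S$ and $v^*=D_{SS}^{-1}a_S$, both extended by zeros. By (5) and (11),

$$a^\top(\hat\xi^o-\xi_0)=\langle\hat V\hat v,\bar A^{-1}\epsilon\rangle_n+\langle\hat V\hat v,f(\bar U)+r\rangle_n.$$

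By (12) and (13), the last term is at most $C(\kappa\|f\|_H+\|r\|_n)=o_p(n^{-1/2})$ in absolute value, uniformly in $a$. The first term has conditional mean zero and conditional variance at most $C/n$. Hence, on a regular event,

$$E\{(\hat\xi^o_l-\xi_{0l})^2\mid\mathcal F\}\le C/n\quad\text{for all }l\in S.\tag{15}$$

Summing over $l$ proves the rate.

Lemma 2 implies $\|D_{SS}^{1/2}(\hat v-v^*)_S\|=o_p(1)$, and then $\|\hat V\hat v-\tilde Vv^*\|_n=o_p(1)$. With Lemma 1(b),

$$\mathbb P\|\bar A^{-1}\bar W\hat V\hat v-A^{-1}W\tilde Vv^*\|^2=o_p(1).$$

Chebyshev's inequality given $\mathcal F$ now shows that the first term equals $\mathbb P(a_S^\top D_{SS}^{-1}\psi)+o_p(n^{-1/2})$. Averaging the halves gives the expansion. Finally,

$$E|a_S^\top D_{SS}^{-1}\psi_i|^4\le Cs\,E\|\tilde V_iv^*\|^2\le Cs=o(n),$$

so Lyapunov's theorem applies. $\square$

### A.3 | Proofs of Theorem 3 and Corollary 1

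Put $\nu_1=\sqrt{L\log^3n/n}$. By (8), $\nu\le\nu_1=o(\rho)$.

**Lemma 3.** *On a regular event, for all $l$ and all $x\ge\min(\lambda,\nu)/2$,*

$$P(|\tilde\xi_l-\xi_{0l}|>x\mid\mathcal F)\le2\exp\{-cnx\min(x,\nu)\}.$$

*Proof.* We use Bernstein's inequality in a separable Hilbert space (Pinelis, 1994). Suppose that independent, identically distributed variables have norm at most $K_1$ and second moment at most $K_2^2$. Then the average of $n/2$ of them is within $C(K_2\sqrt{x/n}+K_1x/n)$ of its mean with probability at least $1-2e^{-x}$.

Fix $l$ and let $G_i=W_i\tilde V_iD^{-1}\mathbf e_l$. Then

$$E\|G_i\|^2\le C,\qquad E(G_i^\top V_{ik})=1(k=l),\qquad E\{G_i^\top\phi(U_i)\}=0.$$

Let $G_i'=G_i1(\|G_i\|\le1/\nu)$, so that $E\|G_i-G_i'\|\le C\nu$. By Lemma 1(a) and (b),

$$|E(G_i'^\top\bar V_{ik})-1(k=l)|\le C\rho,\qquad|E\{G_i'^\top\phi(\bar U_i)\}|\le C(\nu+\alpha)\|\phi\|_H.$$

Apply Bernstein's inequality with $x=3L$ to $\|G_i'\|^2$, to $G_i'^\top\bar V_{ik}$, and to the functional $\phi\mapsto G_i'^\top\phi(\bar U_i)$. The deviations are at most $C$, $C\nu$ and $C\nu$, respectively. They hold simultaneously in $k$ and $l$, outside an event of probability at most $6N^2e^{-3L}\to0$.

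The weights $w_i=\bar W_i^{-1}G_i'$ therefore satisfy $Q_l(w)\le C$. Hence $\max_lQ_l(\hat w_l)\le C$ on a regular event.

By (11), the difference between $\tilde\xi_l-\xi_{0l}$ and $\langle\hat w_l,\bar A^{-1}\epsilon\rangle_n$ is $\mathcal F$-measurable. Uniformly in $l$, its absolute value is at most

$$C\{\rho\alpha+(\nu+\kappa)\alpha^{1-1/d}+\|r\|_n\}=o_p\{\min(\lambda,\nu)\}.$$

We also have $\|\hat w_l\|_n\le C$ and $\max_i\|\hat w_{li}\|\le C/\nu$. Bernstein's inequality for weighted sums of sub-exponential variables, applied given $\mathcal F$, completes the proof. $\square$

The next lemma removes the number of covariates from the union bound.

**Lemma 4.** *On a regular event, $\max_k\sum_l(\hat D^\rho_{kl})^4\le C\Lambda$.*

*Proof.* We use Theorem 4.1 of van de Geer (2014). Consider $n$ independent copies of a vector $x\in\mathbb R^{p+q}$ whose entries are bounded by $B$, and put

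$$z=KB\big[\{\log(p+q)\log^3n+t\}/n\big]^{1/2}.$$

With probability at least $1-e^{-t}$, the empirical and true means of $(x^\top v)^2$ differ by at most $C(z+z^2)$, uniformly over $\|v\|_1\le K$ and $E(x^\top v)^2\le1$.

Apply this to the working half, at each visit, with $K=1/\nu_1$ and $t=\log n$. By homogeneity,

$$\mathbb P(x^\top v)^2\le C\{E(x^\top v)^2+\nu_1^2\|v\|_1^2\}\quad\text{for all }v.$$

The derivative of $\bar h$ is bounded, and $J(\bar\delta)$ has bounded $\ell_1$ and $\ell_2$ operator norms. Treating the index and linear blocks separately, we obtain on a regular event

$$\|\bar Vv\|_n\le C(\sqrt\Lambda\|v\|+\nu_1\|v\|_1)\qquad(v\in\mathbb R^N).$$

By (13), $\|\hat V_k\|_n\le C$ and $|\hat D_{kl}|\le C$. For $u\ge\rho$, suppose that $G=\{l:|\hat D_{kl}|>u\}$ is nonempty. Let $v=|G|^{-1}\sum_{l\in G}\operatorname{sgn}(\hat D_{kl})\mathbf e_l$. Then

$$u\le\langle\hat V_k,\bar Vv\rangle_n\le C(\sqrt{\Lambda/|G|}+\nu_1).$$

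Since $\nu_1=o(\rho)$, we get $|G|\le C\Lambda/u^2$. It follows that $\#\{l:|\hat D^\rho_{kl}|>u\}\le C\Lambda/u^2$ for every $u>0$. Multiply by $4u^3$ and integrate over $(0,C)$. $\square$

*Proof of Theorem 3.* Work on the intersection of the regular events above.

*Step 1: the selected model.* Let $t=\log(\Lambda/\tau)$. Then $t\to\infty$ and $t\le3L$. For $x\ge\lambda/2$, condition (7) gives

$$\sqrt n\,x\ge M\sqrt t/2,\qquad \sqrt n\min(x,\nu)\ge\sqrt t/2.$$

Split the exponent in Lemma 3 into two equal parts. For large $M$ this yields

$$P(|\tilde\xi_l-\xi_{0l}|>x\mid\mathcal F)\le2e^{-cMt/8}e^{-c\sqrt n\,x/4}\le C(\tau/\Lambda)^5(\sqrt n\,x)^{-4}.\tag{16}$$

Let $\mathcal E$ be the event on which the following three statements hold.

- (E1) $|\tilde\xi_l-\xi_{0l}|\le\lambda/2$ for all $l\in S$.
- (E2) $|\tilde\xi_l|\le M\nu$ for all $l\notin S$.
- (E3) No $l\notin S$ is flagged by $a$, or by a row $k\in S$ of $\hat D^\rho$.

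Given $\mathcal F$, (E1) fails with probability at most $Cs\tau^5$ by (16). By Lemma 3, (E2) fails with probability at most $2Ne^{-cML}$.

For (E3), let $v$ be $\mathcal F$-measurable, with $l\notin S$ and $v_l\ne0$. Apply (16) with $x=\max\{\lambda,\tau/(\sqrt n|v_l|)\}$. The conditional probability that $v$ flags $l$ is at most $C\tau\Lambda^{-5}v_l^4$. Since $\sum_la_l^4\le1$, Lemma 4 shows that (E3) fails with probability at most $C(s+1)\tau$. Thus $P(\mathcal E)\to1$.

On $\mathcal E$, the set $S$ satisfies all three requirements in the definition of $T=T(a)$. Minimality gives $T\subset S$. For $l\in S$, (E1) and (7) give

$$|\tilde\xi_l|\ge\tfrac34|\xi_{0l}|>\lambda.$$

In particular, $|\tilde\xi_l|>M\nu$ for $l\in S\setminus S_w$. This proves (i).

*Step 2: the omitted coefficients.* Put $T'=S\setminus T\subset S_w$. An index $l\in T'$ has $|\tilde\xi_l|>\lambda$, yet it is flagged neither by $a$ nor by any row $k\in T$. Therefore

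$$|a_l|\le\frac{2\tau}{\sqrt n|\xi_{0l}|},\qquad|\hat D_{kl}|\le\rho+\frac{2\tau}{\sqrt n|\xi_{0l}|}\qquad(k\in T,\ l\in T').\tag{17}$$

Define the following quantity, which does not depend on $T$ or $a$:

$$\Delta=\sum_{l\in S_w}\Big(\rho+\frac{2\tau}{\sqrt n|\xi_{0l}|}\Big)|\hat\xi^o_l|.$$

Since $b\ge n^{-1/2}$, (15) gives $E(|\hat\xi_l^o|\mid\mathcal F)\le C|\xi_{0l}|$. Hence

$$\Delta=O_p(\rho\omega+s\tau/\sqrt n).$$

*Step 3: comparison with the oracle.* Both $\check\xi$ and $\hat\xi^o$ satisfy the equations in (5) indexed by $T$. Subtracting gives

$$\hat D_{TT}(\check\xi_T-\hat\xi^o_T)=\hat D_{TT'}\hat\xi^o_{T'}.$$

As $T\subset S$, we have $\|\hat D_{TT}^{-1}\|\le2B$. By (17),

$$\|\check\xi_T-\hat\xi_T^o\|\le2B\sqrt s\,\Delta,\qquad|a_{T'}^\top\hat\xi^o_{T'}|\le\Delta.\tag{18}$$

Now $\sqrt s\,\omega\le\alpha_n=o(\kappa)$ and $s^2\tau\to0$, so $\sqrt s\,\Delta=o_p(n^{-1/2})$. With Theorem 2, this proves (iii). Part (ii) follows from

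$$\|\check\xi-\xi_0\|\le\|\check\xi_T-\hat\xi^o_T\|+\|\hat\xi^o-\xi_0\|+\|\xi_{0,S_w}\|.$$

For (iv), a vector $\mathbf e_j$ with $j\in S$ flags no index outside $S$, and it flags $j$ on (E1). Thus one event $\mathcal E$ serves for all $j\in S$, and $j\in T(\mathbf e_j)$. By (18),

$$\|\xi_S^\dagger-\hat\xi^o_S\|\le2Bs\Delta=O_p(s\rho\omega+s^2\tau/\sqrt n)=o_p(n^{-1/2}).$$

For $l\notin S$, the event $\xi_l^\dagger\ne0$ requires $|\tilde\xi_l|>\min(\lambda,M\nu)$ in one of the halves. Its probability tends to zero uniformly in $l$, by (16) and (E2). $\square$

*Proof of Corollary 1.* We have $s^2\tau\to0$ and $\log(\Lambda/\tau)\le3\log(s\Lambda)$, so (7) holds. Since $\omega\le sM^2\nu$,

$$\alpha_n=O\big(\sqrt s\,n^{-d/(2d+1)}+s^{3/2}\nu\big).$$

The second term is $o(\kappa)$ by assumption. The first is $o(\kappa)$ because, for $d\ge2$,

$$\frac{d-1}{3(2d-1)}<\frac{2d}{2d+1}-\frac d{2d-1}.$$

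The second condition in (8) is immediate. Finally, $\sqrt L\rho\to0$ gives $\nu\alpha_n^{1-1/d}=o(n^{-1/2})=o(\lambda)$. $\square$

### A.4 | Proof of Theorem 4

Use Example 1 with $\delta_0=\mathbf e_1$, $h_0(u)=u$ and $N(0,I_m)$ errors. After the index part is subtracted, the data are $n'=mn$ independent observations from a linear regression on $Z$. The quantity $1/(m\sigma_P^2)$ is the residual variance of $Z_1$ after linear projection on the other relevant covariates.

For (i), we construct two priors on $\beta$ with three properties.

1. Under each prior, with probability tending to one, the law belongs to $\mathcal P(b_n)$ and $\sigma_P^2\le2/m$.
2. The coefficient $\beta_1$ is constant under each prior, and the two values differ by at least $16/\sqrt{2n'}$.
3. The two marginal laws of the data are within $0.4+o(1)$ in total variation.

The gap in property 2 exceeds $6\sqrt{2/m}/\sqrt n$. Consider the test that chooses the value of $\beta_1$ nearer to $\hat\beta_1$. Its two error probabilities sum to at least $0.6-o(1)$. So one of the priors gives probability at least $0.3-o(1)$ to the event in (i).

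We use Case 1 below when $s\ge\Lambda$, and Case 2 otherwise. In both, $k\to\infty$ and $\log k\ge\frac13\log(s\Lambda)$ for large $n$.

*Case 1: many weak coefficients.* Use design (9), where $k$ is the largest power of 4 not exceeding $s-1$. Put

$$K=\lfloor(\log k)/20\rfloor,\qquad x_*^2=e^{-101}K/9,\qquad\varepsilon=16/\sqrt k.$$

Take the nodes $x_0=0$ and $x_j=x_*(1+j/K)$ for $1\le j\le K$, with Lagrange polynomials $P_0,\dots,P_K$. Let $\pi_0$ put mass $k^{-1/4}$ on each nonzero node and the remaining mass at zero. Define

$$\pi_1(\{x_j\})=\int P_j(x+\varepsilon)\,\pi_0(dx).$$

Interpolation is exact for polynomials of degree at most $K$. Hence $\pi_1$ has the same moments of orders $0,\dots,K$ as the shift $\pi_0^\varepsilon$ of $\pi_0$ by $\varepsilon$.

We check that $\pi_1$ is nonnegative. For complex $|z|\le4x_*$, the numerator of $P_j(z)$ has modulus at most $(6x_*)^K$. The denominator has modulus at least $x_*^K$ for $j=0$. For $j\ge1$, its modulus is at least

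$$x_*(x_*/K)^{K-1}(j-1)!\,(K-j)!\ge x_*^K(2e)^{-K}.$$

So $|P_j(z)|\le33^K\le k^{0.175}$. As $x_*\to\infty$, Cauchy's estimate gives the same bound for $|\dot P_j|$ on $[0,3x_*]$. Therefore

$$|\pi_1(\{x_j\})-\pi_0(\{x_j\})|\le\varepsilon k^{0.175}=o(k^{-1/4}).$$

Thus $\pi_1$ is a probability measure, and both priors give mass $o(1)$ to the nonzero nodes.

Let $\varphi$ be the standard normal density. Expand the density ratios with respect to $\varphi$ in Hermite polynomials. Both $\pi_0^\varepsilon$ and $\pi_1$ are supported on $[0,3x_*]$, so moment matching gives

$$\|\pi_0^\varepsilon*\varphi-\pi_1*\varphi\|_{L_1}^2\le\sum_{j>K}\frac{(9x_*^2)^j}{j!}\le\sum_{j>K}e^{-100j}\le2k^{-5}.\tag{19}$$

Under the first prior, set $\beta_1=1/2+16/\sqrt{2n'}$ and draw $\sqrt{2n'}\beta_l$ independently from $\pi_0$ for $2\le l\le k+1$. Under the second, set $\beta_1=1/2$ and use $\pi_1$. All other coefficients are zero.

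The nonzero coefficients are at least $x_*/\sqrt{2n'}$, which exceeds $b_n$ for small $c$. Also $\|\beta\|_1\le1$, because $k=o(n^{1/6})$. With probability tending to one, at most $k/2$ of the random coefficients are nonzero, and then $\sigma_P^2\le2/m$. This gives properties 1 and 2.

In the orthonormal regressors $(\upsilon,\zeta)$, the coefficient vector is

$$\vartheta=\big(\beta_1/16,\ (\beta_l+\beta_1/\sqrt k)_{l=2}^{k+1}\big).$$

Their sample Gram matrix $G$ satisfies $E\|G/n'-I_{k+1}\|_F^2\le(k+1)^2/n'\to0$. Hence $G\preceq2n'I_{k+1}$ with probability tending to one.

Given such a design, the sufficient statistic has law $N(G\vartheta,G)$. It can be generated from an observation with law $N(\sqrt{2n'}\vartheta,I_{k+1})$: multiply by $G/\sqrt{2n'}$ and add independent $N\{0,G-G^2/(2n')\}$ noise. It is therefore enough to bound the total variation distance for that observation.

After a common shift, its two marginal laws are

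$$N(1,1)\otimes(\pi_0^\varepsilon*\varphi)^{\otimes k}\quad\text{and}\quad N(0,1)\otimes(\pi_1*\varphi)^{\otimes k}.$$

The distance between $N(1,1)$ and $N(0,1)$ is below $0.4$. By (19), the other factors contribute at most $k\cdot k^{-5/2}\to0$. This gives property 3.

*Case 2: a large eigenvalue.* Let $k=\lfloor\Lambda/m\rfloor-2$. With independent signs $\upsilon,\zeta_1,\dots,\zeta_q$, put

$$Z_1=\upsilon+\zeta_1/16,\qquad Z_l=\upsilon+\zeta_l\quad(2\le l\le k+1),\qquad Z_l=\zeta_l\quad(l>k+1).$$

The covariance matrix has eigenvalues in $[1/256,k+2]$. Let $j$ be uniform on $\{2,\dots,k+1\}$, and let $\gamma_0=\frac12\sqrt{\log k/n'}$. The two priors have only two nonzero coefficients:

$$(\beta_1,\beta_j)=\big(\tfrac12+16/\sqrt{n'},\ \gamma_0\big)\qquad\text{and}\qquad(\beta_1,\beta_j)=\big(\tfrac12,\ \gamma_0+16/\sqrt{n'}\big).$$

The residual variance of $Z_1$ on $Z_j$ exceeds $1/2$. So properties 1 and 2 hold.

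Reveal all the signs, which can only increase the total variation distance. Under either prior, the regression function contains a term $\gamma\zeta_j$ with $n'\gamma^2\le\frac12\log k$. Compare the mixture with the law obtained by deleting this term. If $j'$ is an independent copy of $j$, their chi-square divergence satisfies

$$1+\chi^2=E\exp\Big(\gamma^2\sum_{i=1}^{n'}\zeta_{ij}\zeta_{ij'}\Big)\le\frac{e^{n'\gamma^2}}k+\{\cosh(\gamma^2)\}^{n'}\le k^{-1/2}+\exp\Big(\frac{\log^2k}{8n'}\Big)\to1.\tag{20}$$

After the deletion, the two regression functions differ by $\zeta_1/\sqrt{n'}$. Their laws are therefore at the same distance as $N(0,1)$ and $N(1,1)$. This gives property 3 and proves (i).

For (ii), let all linear covariates be independent signs. Put $k=q-1$ and $\gamma=\frac12\sqrt{\log k/n'}$. Compare the law with $\beta=\mathbf e_1/2$ to the uniform mixture of the laws with $\beta=\mathbf e_1/2+\gamma\mathbf e_j$, for $2\le j\le q$. All these laws belong to $\mathcal P(b_n)$ for small $c$. By (20), the total variation distance tends to zero.

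Suppose that $\hat\xi$ makes no false selections with probability tending to one. Then $P(\hat\beta_2=\dots=\hat\beta_q=0)\to1$ under the first law, and hence under the mixture. So there is a sequence $j_n$ such that $P(\hat\beta_{j_n}=0)\to1$ when $\beta=\mathbf e_1/2+\gamma\mathbf e_{j_n}$. The standardized estimator of $\beta_{j_n}$ then has an atom with mass tending to one, and cannot converge to $N(0,1)$. $\square$
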